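# An asymptotic Perron–Frobenius theorem for a minimal ecosystem model with Gaussian interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimally nonlinear model of an ecosystem of $d$ species, a linear system of differential equations constrained to non-negative populations. The community matrix is fully connected and centered Gaussian, with any fixed correlation strength $\xi\in[-1,1]$, and there is no migration. We prove that, for any fixed accuracy and with probability tending to one as $d\to\infty$, all non-zero solutions are trapped near one and the same species composition. The time this takes depends neither on $d$ nor on the initial condition. From then on, up to the chosen accuracy, half of the species are extant, their abundances are half-normal, and the interactions produce growth at rate $(1+\xi)/\sqrt2$. This gives a sharp May-type threshold between extinction of all solutions and unbounded growth of all non-zero solutions. The result does not rest on a stable equilibrium: for $\xi=0$ we show that with high probability the composition has none. The proof combines a Gaussian comparison inequality for elliptic matrices with an identity that bounds the deviation from the critical state by a total time derivative.

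## I. Introduction

Large ecological communities are shaped by more interactions than can be measured. Since the work of May [1], it has been common to replace these interactions by a random community matrix and to ask which properties hold for most such matrices. For unconstrained linear dynamics the answer is spectral. If opposing interactions have correlation strength $\xi$, the eigenvalues fill an ellipse with right edge $1+\xi$ [2], and this edge decides stability [3]. Populations cannot be negative, however, and a community can change its own stability by losing species. For Lotka–Volterra systems this effect has been studied by the cavity method [4] and, under global stability assumptions, by exact counting [5]; see [6] for a review.

When all interactions are positive, the Perron–Frobenius theorem describes every non-zero, non-negative solution of the linear dynamics. It aligns with a single positive vector and grows at a single rate. This selection principle underlies the Jain–Krishna model [7]. With interactions of both signs, non-negativity has to be imposed. The simplest way of doing so gives the minimally nonlinear model of Stokić, Hanel and Thurner [8, 9], in which species go extinct in finite time and may later be revived.

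Thomsen, Dubbeldam and Hanel [10] recently analyzed this model for all $\xi$. From a replica computation of Gardner volumes [11] they argued that the fraction of extant species typically cannot fall below $1/2$. They observed numerically that it approaches this value, and they used the elliptic law to infer the equilibrium growth rate $(1+\xi)/\sqrt2$. These arguments treat the set of extant species as independent of the matrix that selected it. They leave open what drives a solution to the threshold, and whether the outcome depends on the initial condition. The simulations in [10] suggest, for instance, that solutions with infinitely many extinction and revival events grow more slowly than the others.

The closest rigorous result we know is static. Montanari and Richard [12] showed that a symmetric Gaussian quadratic form has maximum $\sqrt2+o(1)$ over non-negative unit vectors. This bounds all growth rates by $\sqrt{1+\xi}+o(1)$. The bound exceeds the predicted value for $|\xi|<1$, and there is no matching lower bound.

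In this work we show that the conclusion of the Perron–Frobenius theorem survives asymptotically for centered Gaussian interactions with any fixed $\xi\in[-1,1]$. With probability tending to one, every non-zero solution enters a small neighborhood of one composition in a bounded time and never leaves. In this neighborhood the diversity is close to $1/2$ and the growth rate is close to $(1+\xi)/\sqrt2$ (Theorem 1). The initial condition may depend on the matrix, and the statement holds for all later times at a fixed large $d$. It therefore controls the actual Lyapunov exponents and gives a sharp global stability threshold (Corollary 1).

The proof compares the action of the matrix on a whole piece of trajectory with a Gaussian field (Theorem 2). The comparison contains a free linear operator. When we choose it to be a particular first-order differential operator, the deviation from the critical state is bounded by the derivative of a bounded quantity. This replaces the Lyapunov function that is available for symmetric interactions.

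## II. The minimal model

We use the setting of [10]. The population state is $x\in\mathbb R^d_+$, and $I_x=\{i:x_i>0\}$ is the set of extant species. The community matrix $K=(k_{ij})$ has jointly Gaussian $N(0,d^{-1})$ entries. The diagonal entries and the pairs $(k_{ij},k_{ji})$, $i<j$, are independent, and $\mathbb E\,k_{ij}k_{ji}=\xi/d$. For $\alpha,\beta>0$ the dynamics are

$$
\dot x_i=\begin{cases}\alpha(Kx)_i-\beta x_i,& i\in I_x,\\ \max(0,\alpha(Kx)_i),& i\notin I_x.\end{cases}\tag{1}
$$

This is a projected dynamical system with a Lipschitz vector field. It has a unique absolutely continuous solution in forward time, which satisfies (1) for almost every $t$ [13].

We write $u_\pm=\max(\pm u,0)$, componentwise, and use the normalized inner product

$$
\langle u,v\rangle=d^{-1}u^\top v,\qquad \|u\|^2=\langle u,u\rangle .
$$

For $d\times m$ matrices these expressions are summed over the columns. The Frobenius norm of a matrix of fixed size is $|\cdot|$.

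"With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$, all other parameters being fixed. In the main text, $C$, $c$ and the constants in $O(\cdot)$ depend only on $\xi$. The symmetric and skew-symmetric parts of $K$ have operator norms $\sqrt{2(1\pm\xi)}+o(1)$. Hence $\|K\|_{\rm op}\le3$ w.h.p., and we work on this event.

## III. Polar decomposition

As in [10], we separate the composition $y=x/\|x\|$ from the size $\rho=\log\|x\|$, and we measure time in units of $1/\alpha$. The composition lies in $S=\{y\ge0:\|y\|=1\}$, and

$$
\dot y=f(y)+r,\qquad \dot\rho=L(y)-\beta/\alpha,\tag{2}
$$

where

$$
L(y)=\langle y,Ky\rangle,\qquad f(y)=Ky-L(y)y,\qquad r_i=f_i(y)_-\,\mathbf 1_{\{y_i=0\}}.
$$

The vector $r\ge0$ enforces the constraint and satisfies $\langle r,y\rangle=\langle r,\dot y\rangle=0$. We have $\|\dot y\|\le\|f(y)\|\le3$, and $f$ and $L$ are $C$-Lipschitz on $S$. The diversity is $\gamma(t)=|I_{y(t)}|/d$.

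An *equilibrium* is a point $p\in S$ with

$$
Kp=L(p)\,p-r_p,\qquad r_p\ge0,\qquad\langle r_p,p\rangle=0 .\tag{3}
$$

Equilibria exist. The map $u\mapsto(u+Ku/4)_+/\|(u+Ku/4)_+\|$ is continuous on $S$, which is homeomorphic to a simplex, and its fixed points satisfy (3).

We set

$$
\lambda_*=\frac{1+\xi}{\sqrt2},\qquad b(y)=\begin{cases}L(y)/(1+\xi),&\xi>-1,\\0,&\xi=-1.\end{cases}
$$

For $\xi=-1$ only the diagonal of $K$ contributes to $L$. Thus for every $\xi$ and every $\epsilon_0>0$, w.h.p.

$$
\sup_{y\in S}|L(y)-(1+\xi)b(y)|\le\epsilon_0 .\tag{4}
$$

## IV. Angular dynamics: Global self-organization

**Theorem 1.** *Fix $\xi\in[-1,1]$ and $\epsilon>0$. There is a time $T=T(\xi,\epsilon)$ such that, w.h.p., the following hold for every equilibrium $p$, every $y(0)\in S$ and every $t\ge T$:*

*(a) $\|y(t)-p\|\le\epsilon$.*

*(b) $|L(y(t))-\lambda_*|\le\epsilon$.*

*(c) $|\gamma(t)-\frac12|\le\epsilon$, and the sets $I_{y(t)}$ and $I_p$ differ in at most $\epsilon d$ species.*

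*(d) The empirical distribution of the pairs $(y_i(t),(Ky(t))_i)$ is within 2-Wasserstein distance $\epsilon$ of the law of $(\sqrt2\,G_+,\,(1+\xi)G_+-G_-)$, where $G$ is standard normal.*

Thus the matrix determines, up to a small error, which species survive and at what abundances.

### A. Gaussian frames

If a $d\times m$ matrix $X$ were independent of $K$, the rows of $KX$ would be approximately Gaussian with covariance $d^{-1}X^\top X$. We need a substitute that holds for all $X$ at once.

We regard vectors in $\mathbb R^d$ as random variables by evaluating them at a uniform index $i$. Then $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product. A *Gaussian frame* for $X=(X_1,\dots,X_m)$ consists of

- a probability space carrying the uniform index $i$;
- a finite-dimensional linear space $\mathcal H$ of centered, jointly Gaussian variables on this space;
- a row $g=(g_1,\dots,g_m)\in\mathcal H^m$ with $\langle g_j,g_k\rangle=\langle X_j,X_k\rangle$ for all $j,k$.

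The variables in $\mathcal H$ may depend on $i$. We denote by $\Pi$ the orthogonal projection of $L^2$ onto $\mathcal H$, applied column by column.

**Theorem 2.** *Fix $\xi\in[-1,1]$, $m\in\mathbb N$ and $\Lambda,\epsilon_0>0$. W.h.p., for all $X\in\mathbb R^{d\times m}$ and $B\in\mathbb R^{m\times m}$ with $\|X\|,|B|\le\Lambda$, there is a Gaussian frame for $X$ in which*

$$
\|KX-\xi XB-g\|^2-\|\Pi X-gB\|^2\le\epsilon_0 .\tag{5}
$$

The proof is given in Appendix A. One may think of $\xi XB$ as a trial Onsager reaction term, which we are free to choose.

The next lemma brings in non-negativity. In a given frame, let $y\in S$, $r\in\mathbb R^d_+$ and $g\in\mathcal H$ with $\|g\|=1$. We define the *defect* of this triple, and a variant of it, by

$$
s=\|g+r\|^2-\|\Pi y\|^2,\qquad \bar s=s+\langle r,y\rangle .
$$

**Lemma 1.** *We have $s\ge0$ and*

$$
\|r-g_-\|\le\bar s^{1/2},\qquad\|y-\sqrt2\,g_+\|\le C\bar s^{1/6},\qquad 0\le2^{-1/2}-\langle g,y\rangle\le C\bar s^{1/6}.\tag{6}
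$$

*If $(y',r',g')$ is a second triple in the same frame and $\langle g,g'\rangle=\langle y,y'\rangle$, then*

$$
\|y-y'\|^{12}\le C(\bar s+\bar s').\tag{7}
$$

*Proof.* Choose a unit vector $\zeta\in\mathcal H$ with $\langle y,\zeta\rangle=\|\Pi y\|$. Since $y\ge0$ and $\|\zeta_+\|^2=\frac12$,

$$
\|y-\sqrt2\,\zeta_+\|^2\le2\big(1-\sqrt2\,\|\Pi y\|\big).
$$

Hence $\langle g,y\rangle\le\|\Pi y\|\le2^{-1/2}$, and the right side is at most $4(\frac12-\|\Pi y\|^2)$. Since $r\ge0$, we also have $\|g+r\|^2\ge\frac12+\|r-g_-\|^2$. Together these give

$$
s\ge\|r-g_-\|^2+\tfrac14\|y-\sqrt2\,\zeta_+\|^2 .\tag{8}
$$

For unit vectors $g,g'\in\mathcal H$ at angle $\theta$, the arc-cosine formula [14] gives

$$
\langle g_-,g'_+\rangle=\frac{\sin\theta-\theta\cos\theta}{2\pi}\ge c\,\theta^3\ge c\,\|g-g'\|^3 .\tag{9}
$$

The remaining bounds in (6) are trivial for $\bar s>1$. For $\bar s\le1$, (8) yields

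$$
\sqrt2\,\langle g_-,\zeta_+\rangle=\langle r,y\rangle+\langle g_--r,y\rangle+\langle g_-,\sqrt2\,\zeta_+-y\rangle\le C\bar s^{1/2}.
$$

By (9), $\|g-\zeta\|\le C\bar s^{1/6}$. Now (6) follows from (8) and $\langle g,\sqrt2\,g_+\rangle=2^{-1/2}$.

For (7), put $D=\|y-y'\|=\|g-g'\|$ and $e=\|y-\sqrt2\,g_+\|+\|y'-\sqrt2\,g'_+\|$. The symmetry of the Gaussian law gives

$$
D^2=2\|g_+-g'_+\|^2+4\langle g_-,g'_+\rangle\ge(D-e)_+^2+4cD^3 .
$$

Therefore $4cD^3\le2De$, so $D^2\le Ce$. Applying (6) proves (7). ∎

The proof shows that $\|g+r\|^2\ge\frac12\ge\|\Pi y\|^2$. The two bounds meet at the same value, and this is the origin of the critical diversity.

### B. Equilibria

**Lemma 2.** *For every $\eta>0$, w.h.p. every equilibrium $p$ satisfies $|L(p)-\lambda_*|\le\eta$ and has a Gaussian frame with $\|p-\sqrt2\,g_+\|+\|r_p-g_-\|\le\eta$.*

*Proof.* Apply Theorem 2 with $X=p$ and a scalar $B$. Let $s$ be the defect of $(p,r_p,g)$ and put $u=L(p)-\xi B$. By (3), inequality (5) reads

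$$
s+(u-B)\big(u+B-2\langle g,p\rangle\big)\le\epsilon_0 .\tag{10}
$$

For $\xi=-1$ take $B=0$. Then $|u|\le\epsilon_0$ by (4), so $s\le C\epsilon_0$, and (6) gives the claim.

For $\xi>-1$ take $B=b(p)-\tau$, where $\tau=\pm\epsilon_0^{1/2}$ has the sign of $b(p)-2^{-1/2}$. Then (10) becomes

$$
s+(1+\xi)\,\tau\,\big(2b(p)-2\langle g,p\rangle-(1-\xi)\tau\big)\le\tau^2 .
$$

This first gives $s\le C|\tau|$, so that $|\langle g,p\rangle-2^{-1/2}|\le C|\tau|^{1/6}$ by (6). Dropping $s\ge0$ and dividing by $|\tau|$ then gives $|b(p)-2^{-1/2}|\le C|\tau|^{1/6}$. Taking $\epsilon_0$ small and using (6) completes the proof. ∎

### C. The trapping inequality

The following estimate is the core of the argument. Its constant does not depend on the length of the time interval.

**Proposition 1.** *There is $C=C(\xi)$ such that for all $T,\epsilon>0$, w.h.p. every equilibrium $p$ and every solution of (2) satisfy*

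$$
\int_{t_0}^{t_1}\|y(t)-p\|^{24}\,dt\le C\|y(t_0)-p\|+\epsilon\qquad\text{whenever }0\le t_0\le t_1\le t_0+T.\tag{11}
$$

*Proof.* The system is autonomous, so we may take $t_0=0$. We first assume $\xi<1$ and put $\kappa=1/(1-\xi)$.

**Sampling the solution.** Fix a step $\delta\in(0,1)$ and let $n=\lfloor t_1/\delta\rfloor$. Set $y_k=y(k\delta)$ and, for $1\le k\le n$,

$$
v_k=\frac{y_k-y_{k-1}}\delta,\qquad r_k=\frac1\delta\big(y_{k-1}+\delta f(y_k)\big)_- .
$$

Then $\|v_k\|,\|r_k\|\le3$. We claim that

$$
\|v_k-f(y_k)-r_k\|\le C\delta,\qquad0\le\langle r_k,y_k\rangle\le C\delta^2,\qquad\langle r_k,v_k\rangle\le C\delta .\tag{12}
$$

On $[(k-1)\delta,k\delta]$, compare $y$ with $z(t)=\big(y_{k-1}+(t-(k-1)\delta)f(y_k)\big)_+$. This curve solves $\dot z=f(y_k)+r'$ with $r'\ge0$ and $\langle r',z\rangle=0$. Hence

$$
\tfrac12\tfrac d{dt}\|y-z\|^2=\langle y-z,f(y)-f(y_k)\rangle-\langle r,z\rangle-\langle r',y\rangle\le C\delta\|y-z\| ,
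$$

and $\|y_k-z(k\delta)\|\le C\delta^2$. The vector $z(k\delta)=y_{k-1}+\delta f(y_k)+\delta r_k$ is orthogonal to $r_k$. This gives the first two bounds in (12). The third follows from the second and $\langle r_k,y_{k-1}\rangle\ge0$.

**Choosing the reaction term.** For a weight $W\ge1$, apply Theorem 2 to

$$
X=\big(\sqrt W\,p,\ \sqrt\delta\,y_0,\ \dots,\ \sqrt\delta\,y_n\big).
$$

Write $b_k=b(y_k)$ and choose $B$ so that the columns of $XB$ are

$$
\sqrt W\,b(p)\,p,\qquad0,\qquad\sqrt\delta\,(b_ky_k-\kappa v_k)\quad(1\le k\le n).
$$

Only finitely many values of $n$ occur, and $\|X\|$ and $|B|$ are bounded in terms of $\xi,W,T,\delta$. One event of high probability therefore covers all solutions and equilibria.

Write the Gaussian row of the frame as $(\sqrt W g_*,\sqrt\delta\,g_0,\dots,\sqrt\delta\,g_n)$. The variables $g_*,g_k$ have the same inner products as $p,y_k$. Put

$$
w_k=(g_k-g_{k-1})/\delta,\qquad\pi_k=\langle g_k,y_k\rangle .
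$$

Let $s_*$ and $s_k$ be the defects of $(p,r_p,g_*)$ and $(y_k,r_k,g_k)$.

We evaluate the left side of (5) column by column. By (3) and (4), the column of $p$ contributes $W(s_*+O(\epsilon_0))$. The column of $y_0$ contributes at least $-\delta$. For $k\ge1$, the identity $1+\xi\kappa=\kappa$ together with (4) and (12) gives

$$
Ky_k-\xi(b_ky_k-\kappa v_k)=b_ky_k+\kappa v_k-r_k+O(\delta+\epsilon_0)
$$

in norm. Up to an error $O(\delta+\epsilon_0)$, the contribution of column $k$, divided by $\delta$, is therefore

$$
\begin{aligned}
&\|g_k+r_k-b_ky_k-\kappa v_k\|^2-\|\Pi y_k-b_kg_k+\kappa w_k\|^2\\
&\quad=s_k-2\kappa\big(\langle g_k,v_k\rangle+\langle w_k,y_k\rangle\big)-2\langle r_k,b_ky_k+\kappa v_k\rangle+4\kappa b_k\langle y_k,v_k\rangle .
\end{aligned}\tag{13}
$$

Here we used $\|b_kg_k-\kappa w_k\|=\|b_ky_k-\kappa v_k\|$.

The third term on the right of (13) is at least $-C\delta$ by (12). The fourth is $O(\delta)$, because $\langle y_k,v_k\rangle=\frac\delta2\|v_k\|^2$. The second is a discrete total derivative:

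$$
\langle g_k,v_k\rangle+\langle w_k,y_k\rangle=\frac{\pi_k-\pi_{k-1}}\delta+\delta\langle w_k,v_k\rangle,\qquad\|w_k\|=\|v_k\|\le3 .
$$

We sum over the columns, taking $\delta$ and $\epsilon_0$ small enough in terms of $W$ and $T$. This gives

$$
Ws_*+\delta\sum_{k=1}^ns_k\le2\kappa(\pi_n-\pi_0)+C/W .\tag{14}
$$

**Bounding the boundary terms.** All defects are non-negative and $|\pi_k|\le1$, so (14) implies $s_*\le C/W$. By (6) and $\|g_0-g_*\|=\|y_0-p\|$,

$$
\pi_n\le2^{-1/2},\qquad\pi_0\ge\langle g_*,p\rangle-2\|y_0-p\|\ge2^{-1/2}-CW^{-1/6}-2\|y_0-p\| .
$$

Consequently $\delta\sum_ks_k\le4\kappa\|y_0-p\|+CW^{-1/6}$. By (7) and (12),

$$
\|y_k-p\|^{12}\le C(s_k+\delta^2+1/W).
$$

Since $y$ is Lipschitz in time, the Riemann sum of the left side differs from its integral by at most $C(T+1)\delta$. For $\delta\le1/W$ we obtain

$$
\int_0^{t_1}\|y-p\|^{12}\,dt\le C\|y_0-p\|+C(T+1)W^{-1/6}.
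$$

As $\|y-p\|\le2$, a large $W$ gives (11).

**The symmetric case.** For $\xi=1$ we have $\frac d{dt}L(y)=2\|\dot y\|^2$. In particular, a maximizer of $L$ on $S$ is an equilibrium. Lemma 2 gives $\max_SL\le L(p)+\epsilon_0$ w.h.p., and so

$$
2\int_0^{t_1}\|\dot y\|^2\,dt\le C\|y(0)-p\|+\epsilon_0 .
$$

At a time when (2) holds, apply Theorem 2 to $X=(p,y)$ and $B=\operatorname{diag}(b(p),b(y))$. Since $Ky=2b(y)y-r+\dot y$, the defects of the two columns sum to at most $C\|\dot y\|+\epsilon_0$. By (7),

$$
\|y-p\|^{12}\le C(\|\dot y\|+\epsilon_0).
$$

Squaring, integrating and taking $\epsilon_0$ small gives (11). ∎

### D. Composition and diversity

*Proof of Theorem 1.* Put $D(t)=\|y(t)-p\|$. For $T\ge1$, use Proposition 1 with interval length $T+1$ and error $T^{-1/24}$.

Let $t\ge T$. The integral of $D^{24}$ over $[t-T,t]$ is at most $C$, so $D(t_0)\le CT^{-1/24}$ for some $t_0\in[t-T,t]$. Applying (11) again from this time gives

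$$
\int_t^{t+1}D^{24}\le CT^{-1/24}.
$$

The function $D$ is 3-Lipschitz, so $D\ge D(t)/2$ on $[t,t+D(t)/6]$. Hence $D(t)^{25}\le CT^{-1/24}$ for all $t\ge T$, which proves (a). Parts (b) and (d) follow from (a), Lemma 2 and (3).

Part (c) needs a further step, because a small population need not be extinct. Let $\eta\in(0,1)$. By (a), we may assume $D\le\eta$ on $[t-1,t]$. On this interval $\phi=f(y)+r_p$ satisfies $\|\phi\|\le C\eta$ and $\|\dot\phi\|\le C$. Put $e_i=\max_{[t-1,t]}|\phi_i|$. From

$$
e_i^2\le\int_{t-1}^t\big(\phi_i^2+2|\phi_i\dot\phi_i|\big)
$$

we get $\|e\|^2\le C\eta$.

Suppose that $(r_p)_i>e_i+|y_i(t-1)-p_i|$. Then $p_i=0$, and $f_i(y)<-y_i(t-1)$ throughout $[t-1,t]$. Species $i$ therefore reaches zero before time $t$ and stays there until time $t$. It follows that

$$
r_p\le e+|y(t-1)-p|\qquad\text{componentwise on }I_{y(t)}.\tag{15}
$$

Take the frame of Lemma 2, and let $\theta>0$. In this frame:

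- The event $\{g>\theta,\ y(t)=0\}$ has probability at most $C\eta^2/\theta^2$, because $\|y(t)-\sqrt2\,g_+\|\le2\eta$.
- The event $\{g<-\theta,\ y(t)>0\}$ has probability at most $C\eta/\theta^2$, by (15) and $\|r_p-g_-\|\le\eta$.
- The event $\{|g|\le\theta\}$ has probability at most $\theta$.

With $\theta=\eta^{1/3}$, the events $\{y(t)>0\}$ and $\{g>0\}$ differ by probability at most $C\eta^{1/3}$. The same holds for the constant solution $p$. Since $\{g>0\}$ has probability $1/2$, a small $\eta$ gives (c). ∎

### E. Absence of stable equilibria

Theorem 1 might suggest that solutions converge to an attracting equilibrium. For uncorrelated interactions there is typically no such point. The proof uses a sign symmetry of the kind exploited in [5].

**Proposition 2.** *For $\xi=0$, w.h.p. every equilibrium of the angular dynamics is unstable.*

*Proof.* Almost surely, every principal submatrix $K_I$ has simple eigenvalues. Moreover, each of its real eigenvectors $v$, extended by zero, has $(Kv)_j\ne0$ for all $j\notin I$. Near an equilibrium $p$ and within its face, the dynamics are then the normalized linear flow of $K_{I_p}$. Thus $p$ is unstable unless $L(p)$ is the rightmost eigenvalue of $K_{I_p}$.

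Fix $I$ with $|I|=N$, and let $q_N$ be the probability that the rightmost eigenvalue of $K_I$ is real. Conjugating $K$ by a diagonal sign matrix preserves its law and the spectrum of $K_I$. At most two of the $2^d$ sign matrices turn the corresponding eigenvector into an equilibrium with support $I$, because (3) prescribes all signs up to a global flip. The expected number of stable equilibria is therefore at most

$$
2^{1-d}\sum_{N=1}^d\binom dNq_N .
$$

For a real $N\times N$ Ginibre matrix with entries of variance $1/N$, the largest real part of an eigenvalue is $1+(1+o(1))\sqrt{\log N/(8N)}$ in probability. The largest real eigenvalue is at most $1+O(N^{-1/2})$ in probability; see [15, Theorem 1 and Eq. (62)]. Hence $q_N\to0$, and the sum tends to zero. ∎

## V. Radial dynamics: The stability threshold

The size of the population is obtained by integrating $L(y)$. Theorem 1(b) and the bound $|L-\lambda_*|\le5$ give the following.

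**Corollary 1.** *Fix $\xi\in[-1,1]$ and $\epsilon>0$, and let $T$ be as in Theorem 1. W.h.p., for all $\alpha,\beta>0$, every non-zero solution of (1) satisfies, in the original time variable,*

$$
\left|\log\frac{\|x(t)\|}{\|x(0)\|}-(\alpha\lambda_*-\beta)\,t\right|\le\epsilon\alpha t+5T\qquad\text{for all }t\ge0 .
$$

*In particular, fix $\alpha$ and $\beta$. If $\beta/\alpha>(1+\xi)/\sqrt2$, then w.h.p. all solutions decay exponentially. If $\beta/\alpha<(1+\xi)/\sqrt2$, then w.h.p. all non-zero solutions grow exponentially.*

The constraint thus lowers the linear threshold $1+\xi$ by the factor $\sqrt2$, for every initial condition. No distinction between finite and infinite event sequences remains in the limit. The lower threshold reported in [10] for infinite sequences, about $0.62$ at $\xi=0$ and $d=100$, must be a finite-size effect.

## VI. Nonlinear extension

Reference [10] also considers a saturating model. There $\alpha$ is replaced by $1-\|x\|/A$ on the set $\{\|x\|<A\}$; the normalization of the norm can be absorbed into $A$.

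**Corollary 2.** *Fix $\xi\in[-1,1]$ and $\beta,\epsilon>0$. If $\beta>\lambda_*$, then w.h.p. all solutions of the saturating model tend to zero. If $\beta<\lambda_*$, then w.h.p. every non-zero solution and every equilibrium $p$ of (2) satisfy*

$$
\limsup_{t\to\infty}\|x(t)-A(1-\beta/\lambda_*)\,p\|\le\epsilon A .
$$

*Proof.* The variable $u=\|x\|/A$ obeys $\dot u=u[(1-u)L(y)-\beta]$, and $y$ solves (2) in the time $\int(1-u)\,dt$. Since $\dot u<0$ whenever $1-u<\beta/3$, this time tends to infinity. Apply Theorem 1 with accuracy $\eta$. Eventually $\|y-p\|\le\eta$, and $u$ lies between solutions of the two logistic equations obtained by replacing $L(y)$ with $\lambda_*\pm\eta$. A small $\eta$ gives both claims. ∎

## VII. Discussion and Outlook

For Gaussian interactions, Theorem 1 establishes the critical diversity and growth rate predicted in [10], without assuming that the faces visited by a solution are typical. The mechanism is inequality (14). A solution away from the critical state has a positive defect, and the accumulated defect is bounded by the change in a bounded overlap. A small defect forces the composition to be close to the positive part of its own Gaussian field. Taking positive parts strictly contracts angles, a fact familiar from deep rectifier networks [14], and so only one such composition is possible at large $d$. The value $\lambda_*$ is the reciprocal of the critical interaction strength predicted for random Lotka–Volterra systems [4].

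Theorem 2 belongs to the family of Gordon's comparison inequalities [16]. For $m=1$, $\xi=0$ and $B=0$ it gives the Wasserstein bound of Montanari and Zhou [17] for square matrices. With several columns, the obstacle is that overlap matrices need not be symmetric. Panchenko [18] showed that the Ghirlanda–Guerra identities [19] restore this symmetry, and Mourrat [20] used such synchronization to bound non-convex vector models. Matrix versions of Gordon's inequality appeared recently in [21, 22], the former also by synchronization. We claim no novelty for this mechanism. Our application needs correlated transposed entries and the free matrix $B$, so Appendix A gives a complete proof in that form.

Several questions remain open. We have no rate of convergence in $d$, and the exponents in Section IV are not optimized. The proof uses Gaussian entries and does not cover sparse networks or migration. It also leaves the motion inside the trapping region undetermined. Proposition 2 suggests that for $\xi=0$ a small fraction of the species keeps turning over forever, but we have not proved that typical event sequences are infinite.

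## Appendix A: Gaussian comparison

We prove Theorem 2. Multiplying the diagonal of $K$ by $\sqrt{1+\xi}$ changes $K$ by $o(1)$ in operator norm w.h.p. We may therefore assume

$$
\mathbb E\,k_{ij}k_{i'j'}=d^{-1}(\delta_{ii'}\delta_{jj'}+\xi\,\delta_{ij'}\delta_{ji'}).
$$

Constants may now depend on $m$, $\Lambda$ and the parameters fixed before them, but not on $d$.

For $V=(X,Y)$ and $V'=(X',Y')$ in $\mathbb R^{d\times2m}$, let $Q(V,V')=d^{-1}V^\top V'$. Denote its $m\times m$ blocks by $Q^{xx},Q^{xy},Q^{yx},Q^{yy}$. A direct computation gives

$$
\mathbb E\,\langle Y,KX\rangle\langle Y',KX'\rangle=d^{-1}\,\Xi(Q(V,V')),\qquad\Xi(Q)=\sum_{j,k}\big(Q^{xx}_{jk}Q^{yy}_{jk}+\xi\,Q^{xy}_{jk}Q^{yx}_{jk}\big).
$$

In particular $\Xi(Q(V,V))\ge0$ for every $V$.

For a positive semidefinite $2m\times2m$ matrix $\Gamma$, let $\Gamma_\xi$ be $\Gamma$ with its off-diagonal blocks multiplied by $\xi$. This matrix is also positive semidefinite. A *$\Gamma$-field* is a $d\times2m$ matrix $(g,h)$ with independent $N(0,\Gamma_\xi)$ rows. The process $\langle Y,g\rangle+\langle X,h\rangle$ has covariance

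$$
d^{-1}\big[\Xi(Q)+\Xi(\Gamma)-\Xi(Q-\Gamma)\big],\qquad Q=Q(V,V').\tag{A1}
$$

### 1. Symmetry of overlaps

For a random Gibbs measure, $\nu$ denotes the average over the disorder and over independent replicas $\sigma^1,\sigma^2,\dots$. The next lemma is the part of Panchenko's synchronization [18] that we need. The derivation of the identities and the extension argument follow the standard methods of [23].

**Lemma A1.** *Let $\sigma\mapsto V(\sigma)\in\mathbb R^{d\times2m}$ be a map on a finite set, with $\|V\|\le\Lambda$. There is a centered Gaussian process $H^z$ on this set, depending on independent uniform parameters $z_1,z_2,\ldots\in[1,2]$ and of variance at most $2d^{3/4}$, with the following property. Let $H$ be any independent Gaussian process with arbitrary mean and variance at most $\Lambda d$. Then for the Gibbs measure proportional to $e^{H+H^z}$, the overlaps $Q^{ij}=Q(V(\sigma^i),V(\sigma^j))$ satisfy*

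$$
\mathbb E_z\,\nu\big(|Q^{12}-Q^{21}|\big)\le\epsilon_d ,
$$

*where $\epsilon_d\to0$ depends only on $m$ and $\Lambda$.*

*Proof.* Each entry of $Q^{12}-Q^{21}$ is a constant multiple of

$$
\omega(\sigma^1,\sigma^2)=\phi(\sigma^1)\cdot\Omega\,\phi(\sigma^2).
$$

Here $\phi$ consists of two columns of $V$, scaled into the Euclidean unit ball, and $\Omega(u,v)=(v,-u)$. The map $\Omega^{\otimes2j}$ is a symmetric involution. Hence $\omega^{2j}$ is a difference of two positive semidefinite kernels bounded by one.

Enumerate these kernels, for all entries and all $j\ge1$, as $k_1,k_2,\dots$. Let $\chi_\ell$ be independent centered Gaussian processes with covariances $k_\ell$, and put

$$
H^z=\sum_\ell z_\ell c_\ell\chi_\ell,\qquad c_\ell=2^{-\ell}d^{3/8}.
$$

**Ghirlanda–Guerra identities.** Let $F$ be the logarithm of the partition function, viewed as a function of $z_\ell\in[0,3]$. It is convex, and its variance is at most $Cd$ by the Gaussian Poincaré inequality. Gaussian integration by parts gives $|\mathbb EF'|\le6c_\ell^2$.

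Since $F''/c_\ell^2$ is the Gibbs variance of $\chi_\ell$, the expectation of this variance has integral at most $12$ over $z_\ell\in[1,2]$. By convexity, for $0<\tau\le1$,

$$
|F'-\mathbb EF'|(z_\ell)\le\mathbb EF'(z_\ell+\tau)-\mathbb EF'(z_\ell-\tau)+\tau^{-1}\sum_{j=-1}^1|F-\mathbb EF|(z_\ell+j\tau).
$$

For $\tau=d^{-1/8}$, the expectation of the right side has integral at most $Cd^{5/8}$ over $[1,2]$. As $F'/c_\ell$ is the Gibbs mean of $\chi_\ell$, the two bounds give

$$
\mathbb E_z\Delta_\ell\le C_\ell\,d^{-1/8},\qquad\Delta_\ell:=c_\ell^{-1}\,\nu\big(|\chi_\ell-\nu(\chi_\ell)|\big).
$$

Let $\varphi$ be a function of $n$ replicas with $|\varphi|\le1$. Then $|\nu(\varphi\,\chi_\ell(\sigma^1))-\nu(\varphi)\nu(\chi_\ell)|\le c_\ell\Delta_\ell$. Integrate by parts in both terms, and subtract the resulting bounds for the two kernels $k_\ell,k_{\ell'}$ whose difference is $\psi=\omega^{2j}$. Since $\psi$ vanishes on the diagonal, we obtain

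$$
\Big|n\,\nu(\varphi\,\psi^{1,n+1})-\nu(\varphi)\nu(\psi^{12})-\sum_{i=2}^n\nu(\varphi\,\psi^{1i})\Big|\le\Delta_\ell+\Delta_{\ell'},\tag{A2}
$$

where $\psi^{ik}=\psi(\sigma^i,\sigma^k)$.

**Consequence of the identities.** Suppose the lemma fails. Then $\mathbb E_z\nu(\omega^2)$ stays bounded away from zero for some entry, along a sequence of systems with $d\to\infty$. By Markov's inequality we can choose $z=z(d)$ so that $\nu(\omega^2)$ stays bounded away from zero and every $\Delta_\ell\to0$.

Pass to a subsequence along which the array $(\omega^{ik})$ converges in law. In the limit, the left side of (A2) vanishes for continuous functions $\varphi$ of the array and even polynomials $\psi$ in $\omega$. By approximation it vanishes for all bounded Borel $\varphi$ and all even bounded Borel $\psi$.

Choose $\theta>0$ with $q=\mathbb P(|\omega^{12}|>\theta)>0$. Let $A_n$ be the event that $|\omega^{ik}|>\theta$ for all $i<k\le n$. Taking $\varphi=\mathbf 1_{A_n}$ and $\psi=\mathbf 1_{\{|\omega|\le\theta\}}$ gives

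$$
\mathbb P\big(A_n,\ |\omega^{1,n+1}|\le\theta\big)=\frac{1-q}n\,\mathbb P(A_n).
$$

By exchangeability and a union bound, $\mathbb P(A_{n+1})\ge q\,\mathbb P(A_n)$. So every $A_n$ has positive probability. Since $A_n$ is an open condition, for every $n$ some system in the sequence contains $n$ configurations with pairwise $|\omega|>\theta$.

The signs of $\omega$ define a tournament on these configurations. If $n=2^N$, it contains a transitive subtournament of size $N$. We thus obtain unit-ball vectors $\phi_1,\dots,\phi_N$ with $\phi_i\cdot\Omega\phi_k>\theta$ for $i<k$. Hilbert's inequality states that the matrix with off-diagonal entries $1/(k-i)$ and zero diagonal has norm at most $\pi$. Therefore

$$
2\theta N(\log N-1)\le\sum_{i\ne k}\frac{\phi_i\cdot\Omega\phi_k}{k-i}\le\pi N ,
$$

which is false for large $N$. ∎

### 2. Replacing the matrix by a field

**Lemma A2.** *Given $m,\Lambda,\epsilon$, there are $\eta>0$ and $\epsilon_d\to0$ with the following property. Let $\Gamma$ be positive semidefinite. Let $\mathcal U$ be a deterministic set of triples $(X,Y,\psi)$ with $\psi\in\mathbb R$, such that $V=(X,Y)$ satisfies $\|V\|\le\Lambda$ and $|Q(V,V)-\Gamma|\le\eta$. Then, for a $\Gamma$-field $(g,h)$ and every $u\in\mathbb R$,*

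$$
\mathbb P\Big(\inf_{\mathcal U}\big[\psi+\langle Y,KX\rangle\big]\le u\Big)\le\mathbb P\Big(\inf_{\mathcal U}\big[\psi+\langle Y,g\rangle+\langle X,h\rangle\big]\le u+\epsilon\Big)+\epsilon_d .
$$

*Proof.* We may assume that $\mathcal U$ is non-empty, that $\psi$ is bounded below on it, and that $\eta\le1$. Both infima have variance at most $C/d$. By Chebyshev's inequality, it suffices to show that for large $d$ the expectation of the second exceeds that of the first by at most $\epsilon/2$.

Partition the ball $\|V\|\le\Lambda$ into $e^{C'd}$ cells of diameter $\epsilon'$. In each cell that meets $\mathcal U$, keep one triple whose $\psi$ is within $\epsilon'$ of the infimum over the cell. This changes both expectations by at most $C\epsilon'$. Next replace each minimum by $-(\theta d)^{-1}\log\sum\exp(-\theta d\,[\cdots])$, at a cost of at most $C'/\theta$. Fix $\epsilon'$ and then $\theta$ so that these errors total less than $\epsilon/4$.

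We use Guerra's interpolation [24]. With $K$ and $(g,h)$ independent, let

$$
H_t=-\theta d\Big[\psi+\sqrt t\,\langle Y,KX\rangle+\sqrt{1-t}\,\big(\langle Y,g\rangle+\langle X,h\rangle\big)\Big],
$$

$$
\mathcal F(t)=\frac1{\theta d}\,\mathbb E_z\mathbb E\log\sum e^{H_t+H^z}.
$$

The perturbation $H^z$ of Lemma A1 changes $\mathcal F$ by $o(1)$. Gaussian integration by parts and (A1) give

$$
\mathcal F'(t)=\frac\theta2\,\mathbb E_z\,\nu\big(\Xi(Q^{11}-\Gamma)-\Xi(Q^{12}-\Gamma)\big).
$$

The first term is $O(\eta^2)$. For the second we write

$$
\Gamma-Q^{12}=\tfrac12Q(V^1-V^2,V^1-V^2)+\tfrac12(Q^{21}-Q^{12})+O(\eta).
$$

The quadratic form $\Xi$ is non-negative on the first summand. Hence

$$
\Xi(Q^{12}-\Gamma)\ge-C\big(\eta+|Q^{12}-Q^{21}|\big).
$$

Lemma A1 now gives $\mathcal F'(t)\le C\theta\eta+o(1)$, uniformly in $t$ and $\mathcal U$. For small $\eta$ and large $d$ we get $\mathcal F(1)\le\mathcal F(0)+\epsilon/8$, which proves the claim. ∎

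### 3. Proof of Theorem 2

Consider triples $(X,Z,B)$ with $\|X\|,|B|\le\Lambda$ and $\|Z\|\le3\Lambda$. Let $\mathcal T$ be the set of those for which every Gaussian frame for $X$ satisfies

$$
\|Z-\xi XB-g\|^2-\|\Pi X-gB\|^2>\epsilon_0 .\tag{A3}
$$

This set is deterministic. It suffices to prove that

$$
\mathbb P\Big(\inf_{\mathcal T}\|KX-Z\|=0\Big)\to0 .\tag{A4}
$$

We split $K$ into small independent pieces and replace them one at a time. The parameters are chosen in this order: a small $a\in(0,1)$, a large integer $n$ with $\delta=1/n$, and a small $\eta\le\delta$. Below, $C$ may depend on $a$, but not on $\delta$ or $\eta$.

**The interpolating functions.** Write $K=\sqrt\delta\sum_{j=1}^nK_j$ with independent copies $K_j$ of $K$, and put $a_k=a+k\delta$. Given positive semidefinite $\Gamma_1,\dots,\Gamma_k$ with $\operatorname{tr}\Gamma_j^{xx}\le\Lambda^2$, take independent $\Gamma_j$-fields $(g_j,h_j)$ and define

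$$
\begin{aligned}
R_k&=\sqrt\delta\sum_{j>k}K_jX+\sqrt\delta\sum_{j\le k}g_j+k\delta\,\xi XB-Z,\\
N_k&=\delta\sum_{j>k}\big(\|K_jX\|^2-\|X\|^2\big),\\
\Phi_k&=\frac{\|R_k\|^2-N_k}{2a_k}+\sum_{j\le k}\Big[\sqrt\delta\,\langle X,h_j\rangle+\frac\delta2\operatorname{tr}\Gamma_j^{yy}-\delta\xi\operatorname{tr}(B^\top\Gamma_j^{xy})\Big].
\end{aligned}
$$

Let $\mathcal T_k$ consist of the triples in $\mathcal T$ with $|d^{-1}X^\top X-\Gamma_j^{xx}|\le\eta$ for all $j\le k$.

W.h.p. we have $|N_k|\le C\sqrt\delta$ uniformly in $X$. To see this, fix a Euclidean unit vector $e$. The vectors $K_je$ are independent Gaussians with covariance $(I+\xi ee^\top)/d$. By Bernstein's inequality, $\sum_{j>k}e^\top(K_j^\top K_j-I)e$ exceeds $M\sqrt n$ in absolute value with probability at most $2e^{-cMd}$, for large $M$ and $d$. A union bound over a $1/4$-net of $9^d$ vectors gives the corresponding operator norm bound.

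In particular, on the event in (A4) we have $\inf_{\mathcal T}\Phi_0\le C\sqrt\delta$, outside an event of vanishing probability.

**One replacement.** Fix $\Gamma_1,\dots,\Gamma_{k-1}$. Put

$$
F=R_{k-1}-\sqrt\delta\,K_kX,\qquad Y=F/a_{k-1}.
$$

These do not depend on $K_k$. Expanding the square, the term $\delta\|K_kX\|^2$ cancels against the same term in $N_{k-1}$. This leaves

$$
\Phi_{k-1}=\psi+\sqrt\delta\,\langle Y,K_kX\rangle,\qquad\psi=\frac{\|F\|^2+\delta\|X\|^2-N_k}{2a_{k-1}}+\sum_{j<k}[\cdots],
$$

where the brackets are those in the definition of $\Phi_k$.

Condition on the $K_j$ with $j>k$ and the fields with $j<k$. On an event of high probability determined by them, $\|Y\|\le C$ and $|N_k|\le C\sqrt\delta$ for all triples. Then the Gram matrix of $(X,Y)$ lies in a fixed compact set of positive semidefinite matrices with $\operatorname{tr}\Gamma^{xx}\le\Lambda^2$. Let $\mathcal N$ be a finite $\eta$-net of this set.

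Cover $\mathcal T_{k-1}$ by classes, according to a point $\Gamma_k\in\mathcal N$ within $\eta$ of this Gram matrix. The class of $\Gamma_k$ is contained in $\mathcal T_k$. Apply Lemma A2 with $\epsilon=\delta$ to $\Phi_{k-1}/\sqrt\delta$ on each class; this fixes $\eta$. At a cost of $\delta^{3/2}$ in the threshold, it replaces $\Phi_{k-1}$ by

$$
\tilde\Phi=\psi+\sqrt\delta\,\big(\langle Y,g_k\rangle+\langle X,h_k\rangle\big).
$$

Now use $R_k=F+\sqrt\delta\,g_k+\delta\xi XB$ and $a_k^{-1}=a_{k-1}^{-1}-\delta a_{k-1}^{-2}+O(\delta^2)$. When $\|g_k\|$ is bounded, expansion gives

$$
\begin{aligned}
\Phi_k-\tilde\Phi={}&\frac{\delta}{2a_{k-1}}\big(\|g_k\|^2-\|X\|^2\big)+\delta\xi\big(\langle XB,Y\rangle-\operatorname{tr}(B^\top\Gamma_k^{xy})\big)\\
&+\frac\delta2\big(\operatorname{tr}\Gamma_k^{yy}-\|Y\|^2\big)+O(\delta^{3/2}).
\end{aligned}
$$

W.h.p. $\big|\|g_k\|^2-\operatorname{tr}\Gamma_k^{xx}\big|\le\eta$, and then each of the three differences in parentheses is $O(\eta)$ on the class. We conclude that, for every $u$,

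$$
\mathbb P\Big(\inf_{\mathcal T_{k-1}}\Phi_{k-1}\le u\Big)\le\sum_{\Gamma_k\in\mathcal N}\mathbb P\Big(\inf_{\mathcal T_k}\Phi_k\le u+C\delta^{3/2}\Big)+o(1).
$$

Iterating $n$ times bounds the probability in (A4) by

$$
\sum_{\Gamma_1,\dots,\Gamma_n\in\mathcal N}\mathbb P\Big(\inf_{\mathcal T_n}\Phi_n\le C\sqrt\delta\Big)+o(1).\tag{A5}
$$

The number of terms does not depend on $d$.

**The final function.** Fix one term of (A5) and put $\bar\Gamma=\delta\sum_j\Gamma_j$. Then $(g,h)=\sqrt\delta\sum_j(g_j,h_j)$ is a $\bar\Gamma$-field, and

$$
\Phi_n=\frac{\|g+\xi XB-Z\|^2}{2(1+a)}+\langle X,h\rangle+\frac12\operatorname{tr}\bar\Gamma^{yy}-\xi\operatorname{tr}(B^\top\bar\Gamma^{xy}).
$$

W.h.p. the empirical law of the rows of $(g,h)$ is within 2-Wasserstein distance $\eta$ of $N(0,\bar\Gamma_\xi)$. Fix such a realization. We can extend the probability space of the uniform index so that it carries a row $(\hat g,\hat h)$ with exactly this Gaussian law, within $\eta$ of $(g,h)$ in $L^2$.

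Extending further if necessary, write $\hat g=G(\bar\Gamma^{xx})^{1/2}$, where $G$ is a standard Gaussian row that is jointly Gaussian with $\hat h$. Let $\mathcal H$ be the span of the entries of $G$ and $\hat h$. For $(X,Z,B)\in\mathcal T_n$ put

$$
g'=G\,(d^{-1}X^\top X)^{1/2}.
$$

Then $(\mathcal H,g')$ is a Gaussian frame for $X$. Since $|d^{-1}X^\top X-\bar\Gamma^{xx}|\le\eta$, the Hölder continuity of the matrix square root gives $\|g'-\hat g\|\le C\sqrt\eta$.

We have $\operatorname{tr}\bar\Gamma^{yy}=\|\hat h\|^2$ and $\xi\operatorname{tr}(B^\top\bar\Gamma^{xy})=\langle\hat gB,\hat h\rangle$. Moreover $\langle X,\hat h\rangle=\langle\Pi X,\hat h\rangle$. Therefore

$$
\begin{aligned}
\Phi_n&\ge\frac{\|g'+\xi XB-Z\|^2}{2(1+a)}+\langle\Pi X-g'B,\hat h\rangle+\frac12\|\hat h\|^2-C\sqrt\delta\\
&\ge\frac12\Big(\|Z-\xi XB-g'\|^2-\|\Pi X-g'B\|^2\Big)-C_0a-C\sqrt\delta ,
\end{aligned}
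$$

where $C_0$ depends only on $\Lambda$. By (A3), the last line is at least $\epsilon_0/2-C_0a-C\sqrt\delta$.

Choose $a$ with $C_0a\le\epsilon_0/4$, and then choose $\delta$ small. Every probability in (A5) then tends to zero. This proves (A4) and Theorem 2. ∎

## References

[1] R. M. May, Nature **238**, 413 (1972).

[2] H.-J. Sommers, A. Crisanti, H. Sompolinsky and Y. Stein, Phys. Rev. Lett. **60**, 1895 (1988).

[3] S. Allesina and S. Tang, Nature **483**, 205 (2012).

[4] G. Bunin, Phys. Rev. E **95**, 042414 (2017).

[5] C. A. Serván, J. A. Capitán, J. Grilli, K. E. Morrison and S. Allesina, Nat. Ecol. Evol. **2**, 1237 (2018).

[6] I. Akjouj et al., *Complex systems in ecology: a guided tour with large Lotka–Volterra models and random matrices*, arXiv:2212.06136.

[7] S. Jain and S. Krishna, Phys. Rev. Lett. **81**, 5684 (1998).

[8] D. Stokić, R. Hanel and S. Thurner, Phys. Rev. E **77**, 061917 (2008).

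[9] R. Hanel, M. Pöchacker and S. Thurner, Phil. Trans. R. Soc. A **368**, 5583 (2010).

[10] F. J. Thomsen, J. L. A. Dubbeldam and R. Hanel, *Gardner volumes and self-organization in a minimal model of complex ecosystems*, arXiv:2601.00707.

[11] E. Gardner, J. Phys. A **21**, 257 (1988).

[12] A. Montanari and E. Richard, *Non-negative principal component analysis: message passing algorithms and sharp asymptotics*, arXiv:1406.4775.

[13] P. Dupuis and A. Nagurney, *Dynamical systems and variational inequalities*, Ann. Oper. Res. **44** (1993).

[14] Y. Cho and L. K. Saul, *Kernel methods for deep learning*, Adv. Neural Inf. Process. Syst. **22** (2009).

[15] G. Cipolloni, L. Erdős, D. Schröder and Y. Xu, *Directional extremal statistics for Ginibre eigenvalues*, arXiv:2206.04443.

[16] Y. Gordon, Israel J. Math. **50**, 265 (1985).

[17] A. Montanari and K. Zhou, *Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks*, arXiv:2206.06526.

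[18] D. Panchenko, *Free energy in the mixed p-spin models with vector spins*, Ann. Probab. **46**, 865 (2018).

[19] S. Ghirlanda and F. Guerra, J. Phys. A **31**, 9149 (1998).

[20] J.-C. Mourrat, *Free energy upper bound for mean-field vector spin glasses*, Ann. Inst. H. Poincaré Probab. Statist. **59**, 1143 (2023).

[21] *A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures*, arXiv:2612.20278.

[22] *A convex Gaussian min-max theorem for matrix variables*, arXiv:2612.44434.

[23] D. Panchenko, *The Sherrington–Kirkpatrick Model* (Springer, 2013).

[24] F. Guerra, Commun. Math. Phys. **233**, 1 (2003).
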